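# A Tradeoff Between Addition Nodes and Size in Circuits for Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shenoy–Shafer propagation can be viewed as a scheme that differentiates an arithmetic circuit while storing two numbers per addition node. The scheme applies to every alternating circuit, so one may hope to reduce its storage by using circuits that do not come from jointrees. We prove lower bounds for alternating circuits of any depth, with negative constants and cancellation allowed. If a network has $N$ instantiations of positive probability, then such a circuit with $k\le\ln N$ addition nodes has at least $kN^{1/k}$ multiplication nodes. There are networks on which jointrees meet this bound exactly. For large trees and Markov chains with $q$-valued variables and symbolic parameters, saving a large factor $b$ in addition nodes costs a factor $q^{\Theta(b)}$ in size, which is the cost of merging jointree clusters. For circuits with no structural restriction, we prove a weaker, superpolynomial tradeoff on chains with $q\ge4$.

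## 1 Introduction

Park and Darwiche showed that a jointree embeds an arithmetic circuit for the network polynomial, and that jointree propagation evaluates and differentiates this circuit [15]. In their account, Shenoy–Shafer propagation becomes a differentiation scheme, called Method A, which keeps two registers for each addition node and none for multiplication nodes. The method needs only that the circuit alternates between the two kinds of nodes, with one parent for each multiplication node. They also argued that one should factor a network directly into a circuit, since many circuits are not embedded in any jointree.

These two proposals lead to a question: how far can the storage of Method A be reduced by choosing a better circuit? Merging adjacent clusters removes addition nodes, but at an exponential cost in size. A general circuit has other options. It can subtract, it can compute intermediate polynomials that are not multi-linear, and it can cancel the unwanted terms later.

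We show that these options do not avoid the exponential cost. We give three kinds of results.

- **Every network.** For any values of the parameters, an alternating circuit with $k\le \ln N$ addition nodes has at least $kN^{1/k}$ multiplication nodes, where $N$ is the number of instantiations of positive probability. The bound is exact for the example that [15] uses to illustrate local structure.
- **Wide separators.** When parameters are circuit inputs, the bound scales with the number of entries in a separator. On large trees and on long Markov chains of any order, merging clusters is optimal among alternating circuits, up to a constant factor in the exponent.
- **Arbitrary circuits.** For a chain of $n$ four-valued variables with symbolic parameters, every arithmetic circuit with at most $n^{1-\epsilon}$ addition nodes has size $n^{\Omega(\log n)}$.

The closest earlier result that we know is due to Agrawal, Saha, Saptharishi and Saxena [1]. It treats circuits whose inputs enter only through a bottom layer of sparse polynomials of small algebraic rank. In a jointree circuit, inputs enter at every level and are multiplied by sums computed earlier. We handle this nesting by using the differential semantics itself: once the registers of Method A are held fixed, the levels decouple into a system of sparse equations.

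Section 2 reviews circuits and jointrees, and Section 3 explains the decoupling. Sections 4, 5 and 6 present the three kinds of results in turn. Section 7 relates them to earlier work and states their limits. All proofs are collected in Appendix A.

## 2 Addition nodes as storage

A belief network has an evidence indicator $\lambda_x$ for each value $x$ of each variable $X$. It also has a parameter $\theta_{x|\mathbf u}$ for each value $x$ and each instantiation $\mathbf u$ of the parents of $X$. The *network polynomial* $f$ has one term per instantiation of the network, namely the product of the indicators and parameters consistent with it [4].

We say that the parameters are *symbolic* when they are independent variables of $f$, as they are in the circuit embedded in a jointree. We say that they are *fixed* when they have been replaced by numbers. A circuit for fixed parameters can exploit any local structure in the network.

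An arithmetic circuit is a directed acyclic graph whose leaves are variables or arbitrary real constants, with one leaf per variable. Its internal nodes are additions and multiplications, with any number of children. We assume that the output is an addition node. The *size* $T$ of a circuit is its number of edges.

**Definition 1** *A circuit is* alternating *if the children of addition nodes are multiplication nodes, each multiplication node has a single parent, and the children of each multiplication node are distinct leaves or addition nodes.*

These are the circuits to which Method A applies. The definition places no limit on depth, on signs, or on the degrees of intermediate polynomials.

The circuit embedded in a jointree is alternating. It has a multiplication node for each cluster instantiation, an addition node for each separator instantiation, and one more addition node as its output [15]. Other alternating circuits can be much smaller. For example, let $X$ be uniform over $q$ values, and let its child $Y$ be uniform over the values different from that of $X$. Then $f$ is proportional to

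$$\Big(\sum_i\lambda_{x_i}\Big)\Big(\sum_i\lambda_{y_i}\Big)-\sum_i\lambda_{x_i}\lambda_{y_i}.$$

This circuit has three addition nodes and $3q+1$ multiplication nodes, while every jointree has a cluster with $q^2$ instantiations.

We use the following notation for all circuits, alternating or not. Let $z$ be the vector of input variables. Number the addition nodes $v_1,\ldots,v_k$ from the bottom up, so that $v_k$ is the output. By expanding through multiplication nodes, we can write each child of $v_a$ as a constant times a monomial in $z$ and $v_1,\ldots,v_{a-1}$. We call this expression a *summand* of $v_a$. Hence

$$v_a=g_a(z,v_1,\ldots,v_{a-1}),$$

where $g_a$ is a sum of $s_a$ summands. We write $s=\sum_a s_a$, so that $s\le T$.

**Definition 2** *The* repetition *$\rho$ of a circuit is the largest exponent of an input variable in any summand. Exponents of addition nodes are not counted.*

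An alternating circuit has $\rho=1$, and $s$ is its number of multiplication nodes. Method A uses $2k$ registers on it.

## 3 Holding the registers fixed

Method A stores a value $vr(v_a)$ and a derivative $dr(v_a)$ with each addition node. For any circuit, the chain rule gives

$$dr(v_k)=1,\qquad dr(v_a)=\sum_{b>a}dr(v_b)\frac{\partial g_b}{\partial v_a},\qquad \frac{\partial f}{\partial z_i}=\sum_b dr(v_b)\frac{\partial g_b}{\partial z_i}.\tag{1}$$

Suppose that input $p$ leaves the numbers $c_a=vr(v_a)$ and $d_a=dr(v_a)$ in the registers. We ask which other inputs, real or complex, leave the same numbers. Define

$$G_a(z)=g_a(z,c)-c_a \qquad (a\le k),$$

$$H_a(z)=\sum_{b>a}d_b\frac{\partial g_b}{\partial v_a}(z,c)-d_a\qquad (a<k),$$

$$F(z)=\sum_b d_b\,g_b(z,c).$$

All $G_a$ and $H_a$ vanish at $p$.

**Theorem 1** *Let a circuit compute a polynomial $f$, and let $G_a,H_a,F$ be defined from an input $p$ as above.*

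1. *At every complex point $z$ where all $G_a$ vanish, $f(z)=f(p)$.*
2. *At every complex point $z$ where all $G_a$ and $H_a$ vanish, $\nabla f(z)=\nabla F(z)$.*
3. *There are polynomials $A_a,B_a$ vanishing at $p$ such that $f-F-\sum_{a<k}A_aB_a$ is constant.*

The polynomial computed at $v_a$ may have exponentially many terms. In contrast, every nonconstant monomial of $G_a$ comes from a summand of $v_a$. Every nonconstant monomial of $H_a$ comes from a summand in which $v_a$ occurs, and every monomial of $F$ comes from one of the $s$ summands.

Our proofs therefore share one plan. We set a random collection of inputs to zero, which removes the summands that contain many variables. The equations above then involve only short monomials. If there are few equations, they have too many solutions to be compatible with $f$.

## 4 A bound for every network

Our first lower bound holds for fixed parameters, so it takes all local structure into account. It applies to circuits with symbolic parameters as well, since numbers can be substituted for them.

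**Theorem 2** *Consider a belief network with fixed parameters and $N$ instantiations of positive probability. Every circuit of repetition $\rho$ for its network polynomial satisfies*

$$N\le\prod_{a=1}^k\max(s_a,3)^{\rho}.\tag{2}$$

*Moreover, if $\rho k\le\ln N$, then*

$$s\ge k\,N^{1/(\rho k)}.\tag{3}$$

Thus, in an alternating circuit whose addition nodes have at least three children each, the number of terms of $f$ is at most the product of their numbers of children.

For circuits with non-negative constants, this follows from the parse-tree view of Jerrum and Snir [8]. Each term arises by choosing one child at each addition node encountered, and multi-linearity prevents a nonconstant node from being encountered twice. That argument fails under cancellation, since a node can then be used many times in one product. Indeed, (2) is false for general polynomials: $(z_1+z_2)^t$ has $t+1$ terms, and it has a circuit with $\rho=1$, $k=2$ and $s=3$. Theorem 2 says that the terms gained in this way cannot be reassembled into a network polynomial.

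Inequality (3) cannot be improved. Take $n$ independent variables with $q$ values each and positive parameters, and let $k\le n/2$ divide $n$. Split the variables into $k$ equal clusters, and connect the clusters by empty separators. The embedded circuit has $k$ addition nodes and exactly $kq^{n/k}=kN^{1/k}$ multiplication nodes.

This also settles the tradeoff for the fully connected network in Section 6 of [15], whose polynomial is $2^{-n}\prod_i(\lambda_{x_i}+\lambda_{\bar x_i})$. For every divisor $k\le n/2$ of $n$, the least number of multiplication nodes in an alternating circuit with $k$ addition nodes is exactly $k2^{n/k}$.

## 5 Networks with wide separators

Theorem 2 is informative only while $k$ is below $\ln N$. A jointree with $n$ separators of $D$ entries each has about $nD$ addition nodes, which can be far more. We now show that the factor $D$ is needed when the parameters are symbolic.

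We consider two families of networks, in which every variable has $q\ge2$ values.

- A *connected network* is any network whose underlying undirected graph is connected. We let $n\ge1$ be its number of non-root variables, and we set $D=q$. It is a *tree* if each variable has at most one parent.
- The *chain of order $r$* has roots $X_{1-r},\ldots,X_0$ and further variables $X_1,\ldots,X_n$, where $X_i$ has parents $X_{i-r},\ldots,X_{i-1}$. Its treewidth is $r$, and we set $D=q^r$.

We write $\gamma_q=(q!)^{1/q}$, which is at least $\sqrt q$ and at least $q/e$.

### 5.1 The cost of saving a factor $b$

**Theorem 3** *Consider a connected network or a chain of order $r$, with symbolic parameters, and let $b\ge12$. Every alternating circuit for its network polynomial with at most $nD/b$ addition nodes has size*

$$T\ \ge\ \min\Big\{\gamma_q^{\,n/2},\ \frac{2nD}{b}\,\gamma_q^{\,b/4}\Big\}.$$

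The matching circuits come from merging clusters, a device that Dechter used to trade time for space [7].

**Theorem 4** *Let $1\le b\le n$ be an integer. The chain of order $r$ has a jointree whose embedded circuit satisfies*

$$k=1+D(\lceil n/b\rceil-1),\qquad s\le\lceil n/b\rceil Dq^b,\qquad T\le4(n+r)Dq^b.$$

*Every tree has a jointree whose embedded circuit satisfies $k\le1+nD/b$ and $T\le4(n+1)q^{2b}$.*

Suppose that $n$ is large compared with $b+\log_q(nD)$, so that the second expression in Theorem 3 is the smaller one. The usual jointree of a tree or chain has about $nD$ addition nodes and size $\Theta(nDq)$. For $b$ above an absolute constant, the two theorems show that dividing the number of addition nodes by $b$ multiplies the optimal size by $q^{\Theta(b)}$.

As an example, take binary chains of order $r=o(n)$, and allow alternating circuits of size $(n2^r)^c$ for a constant $c\ge3$. Choosing $b=\Theta(r+\log n)$ in both theorems shows that the least number of registers for Method A is

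$$\Theta\!\left(\frac{n2^r}{r+\log n}\right).$$

A polynomial increase in size therefore saves only a logarithmic factor over Shenoy–Shafer propagation.

### 5.2 A sharper exponent for first-order chains

The exponents in Theorems 3 and 4 differ by a constant factor. For first-order chains with large domains, we can reduce the difference to an additive constant.

**Theorem 5** *Consider the chain of order 1 with $q\ge4$ values and symbolic parameters, and let $b\ge4$ be an integer. Every circuit of repetition 1 for its network polynomial with $k\le(q-2)\lfloor n/b\rfloor$ satisfies*

$$s\ \ge\ \gamma_{q-2}^{\,b-2}\ \ge\ \Big(\frac{q-2}{e}\Big)^{b-2}.$$

Fix $n$ and a divisor $b\ge4$ of $n$, and let $q$ grow. Once $q>2n/b$, the jointree of Theorem 4 meets this limit on $k$, and it has $O(q^{b+1})$ multiplication nodes. Every alternating circuit within the same limit has $\Omega(q^{b-2})$ multiplication nodes.

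## 6 Arbitrary circuits

Theorem 2 weakens as the repetition grows, and Theorems 3 and 5 assume repetition 1. A circuit that raises its inputs to high powers escapes all three. Our last result needs no assumption on the circuit, but gives a smaller bound.

**Theorem 6** *There is an absolute constant $C$ with the following property. Consider the chain of order 1 with $q\ge4$ values and symbolic parameters. Every arithmetic circuit for its network polynomial satisfies*

$$k+q\ \ge\ \frac{nq}{2^{\,C\sqrt{\log_2 s}}}.$$

If $q$ and the circuit size are polynomial in $n$, then $k\ge qn^{1-o(1)}$, compared with about $qn$ for the jointree. For fixed $q$ and $\epsilon>0$, a circuit with at most $n^{1-\epsilon}$ addition nodes has size $n^{\Omega(\log n)}$.

## 7 A perspective on circuit complexity

Park and Darwiche proposed measuring a graphical model by the size of its smallest circuit [15]. Exponential lower bounds for such circuits usually assume non-negative constants [8], or a form of decomposability that keeps intermediate polynomials multi-linear [6]. Our results show that a limit on addition nodes, together with bounded repetition, can take the place of these assumptions.

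The number of addition nodes has been studied mainly in shallow circuits. Koiran singles it out as a parameter of depth-four circuits [10]. Agrawal et al. consider expressions $\Gamma(f_1,\ldots,f_m)$, where $\Gamma$ is any circuit and the $f_i$ have at most $s$ terms each and transcendence degree $t$. They show that in characteristic zero, computing an $n\times n$ determinant, permanent or other immanant requires $s=2^{\Omega(n/t)}$ [1, Theorem 1.5]. Kumar and Saraf treat sums of such expressions [12].

These results allow arbitrary exponents, but they do not allow the coefficients of one sparse polynomial to depend on the values of others. Ours allow that dependence to any depth, so the two models are incomparable. The proof of Theorem 2 applies to every polynomial whose terms take exactly one variable from each of $n$ disjoint groups. It therefore gives $s\ge k\,(n!)^{1/(\rho k)}$ for the determinant and the permanent in our model, whenever $\rho k\le\ln n!$.

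Several ingredients of our proofs are borrowed. Finding a polynomial curve in a variety by counting coefficients is the method of Tsen and Lang [13]. Random restrictions that remove long monomials are standard for depth-four circuits; see [9]. The decomposition in Theorem 1(3) and the dimension argument for Theorem 5 follow work of Kumar [11] and Chatterjee et al. [3] on branching programs. Theorem 6 follows the outline of a Boolean lower bound of Razborov and Wigderson [16], with Naslund's partition rank [14] in place of multiparty communication.

Our results have two main limits. First, they count addition nodes, which measure storage when every sum is retained, as in Method A. They do not bound the storage of algorithms that discard and recompute values, such as checkpointing [2] and recursive conditioning [5]. Second, we have not proved an exponential bound for unbounded repetition. We do not know whether (2) remains true with $\rho$ replaced by an absolute constant.

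## A Proofs of Theorems

### Preliminaries

We use two standard facts about polynomial equations over $\mathbb C$ [17, Chapter 1].

- **(D1)** If $t$ equations in $M$ unknowns have a solution, then their solution set has dimension at least $M-t$.
- **(D2)** The dimension of the common zero set of some polynomials is at most that of the common zero set of their highest-degree homogeneous parts.

Fact (D2) follows by intersecting the projective closure with the hyperplane at infinity. We also use a fact about permutations.

- **(P)** A uniformly random permutation $\pi$ of $q$ symbols meets $t$ distinct requirements of the form $\pi(j)=x$ with probability at most $\gamma_q^{-t}$.

Indeed, the probability is either zero or $(q-t)!/q!$, and the geometric mean of the $t$ largest numbers among $1,\ldots,q$ is at least $\gamma_q$.

For distinct variables $z_{ji}$, we write

$$P_{m,h}=\sum_{j=1}^m\prod_{i=1}^h z_{ji}.$$

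When constants are substituted for some inputs, we say that a summand *survives* if none of its input variables is set to zero.

For weights $w_1,\ldots,w_n\ge0$, let $\deg_wG$ be the largest value of $\sum_iw_i\alpha_i$ over the monomials $z^\alpha$ of $G$. The zero polynomial is given degree zero throughout.

**Lemma 1** *Suppose that $G_1,\ldots,G_k\in\mathbb C[z_1,\ldots,z_n]$ have a common zero $p$, and that no common zero has a coordinate equal to zero. Then for all real weights $w_i\ge0$,*

$$\sum_iw_i\le\sum_a\deg_wG_a.$$

*Proof.* Both sides are continuous and positively homogeneous in $w$, so we may assume integer weights. Consider the curves

$$z_i(t)=p_i+u_{i1}t+\cdots+u_{iw_i}t^{w_i},$$

which have $\sum_iw_i$ unknown coefficients $u_{il}$. The polynomial $G_a(z(t))$ has degree at most $\deg_wG_a$ in $t$, and its constant term is zero. Requiring all $G_a(z(t))$ to vanish identically thus imposes at most $\sum_a\deg_wG_a$ equations on $u$. These equations have the solution $u=0$.

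If the inequality fails, then (D1) gives a solution $u\ne0$. Some $z_i(t)$ is then nonconstant and has a complex root $t_0$. The point $z(t_0)$ is a common zero with a zero coordinate, a contradiction. $\square$

**Lemma 2** *Let $Y_1,\ldots,Y_t\ge0$ be random variables, and let $\mathcal E_1,\ldots,\mathcal E_t$ be events with $\mathbb E[1_{\mathcal E_m}e^{Y_m}]\le1$ for all $m$. Let $M$ be the largest $Y_m$ whose event occurs, or zero if none occurs. Then for every $\tau\ge e$,*

$$\mathbb E[M]\le\ln\tau-1+t/\tau.$$

*Proof.* We claim that

$$M\le\ln\tau-1+\frac1\tau\sum_m1_{\mathcal E_m}e^{Y_m}.$$

If no event occurs, this holds because $\tau\ge e$. Otherwise, it follows from $\ln y\le y-1$ with $y=e^M/\tau$. Now take expectations. $\square$

### Proof of Theorem 1

Suppose that all $G_a$ vanish at $z$. If $v_1,\ldots,v_{a-1}$ take the values $c_1,\ldots,c_{a-1}$ on input $z$, then $v_a$ takes the value $g_a(z,c)=c_a$. By induction, $f(z)=c_k=f(p)$, which proves (1).

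Suppose that all $H_a$ vanish at $z$ as well. Downward induction in Equation (1) shows that $dr(v_a)=d_a$ on input $z$. The last formula in that equation then gives $\partial f/\partial z_i=\partial F/\partial z_i$ at $z$, which proves (2).

For (3), treat the $v_a$ as independent variables and let $L(z,v)=\sum_bd_bg_b(z,v)$. Expanding around $v=c$ gives

$$L(z,v)=F(z)+\sum_{a<k}(v_a-c_a)R_a(z,v),$$

where the $R_a$ are polynomials with $R_a(p,c)=(\partial L/\partial v_a)(p,c)=d_a$. Now replace each $v_a$ by the polynomial $v_a(z)$ that it computes. The left side becomes $f+\sum_{a<k}d_av_a(z)$. Hence

$$f=F-\sum_{a<k}d_ac_a+\sum_{a<k}\big(v_a(z)-c_a\big)\big(R_a(z,v(z))-d_a\big),$$

and both factors of each product vanish at $p$. $\square$

### Proof of Theorem 2

Let $X_1,\ldots,X_n$ be the network variables, and let $\Omega$ be the set of $N$ instantiations of positive probability. Let $Q$ be the uniform distribution on $\Omega$. For $\mathbf x\in\Omega$, define

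$$w_i(\mathbf x)=-\ln Q(x_i\mid x_1,\ldots,x_{i-1}).$$

These weights are non-negative, and they sum to $\ln N$.

For a summand $m$, let $I(m)$ be the set of indices $i$ such that $m$ contains an indicator of $X_i$. Let $Y_m(\mathbf x)=\sum_{i\in I(m)}w_i(\mathbf x)$. Write $m\sim\mathbf x$ if every indicator in $m$ is consistent with $\mathbf x$. Let $M_a(\mathbf x)$ be the largest $Y_m(\mathbf x)$ over the summands $m\sim\mathbf x$ of $v_a$, or zero if there are none.

**Part 1**

Fix $\mathbf x\in\Omega$, and set all indicators inconsistent with $\mathbf x$ to zero. Writing $z_i=\lambda_{x_i}$, the circuit now computes $Pr(\mathbf x)\,z_1\cdots z_n$, where $Pr(\mathbf x)\neq0$.

Apply Theorem 1(1) to this circuit with $p=(1,\ldots,1)$. Every common zero of the $G_a$ satisfies $z_1\cdots z_n=1$, so Lemma 1 applies. The nonconstant monomials of $G_a$ come from summands $m\sim\mathbf x$, and their exponents are at most $\rho$. Using the weights $w_i(\mathbf x)$, we obtain

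$$\ln N\le\rho\sum_aM_a(\mathbf x).\tag{4}$$

**Part 2**

Now draw $\mathbf x$ from $Q$. For every summand $m$,

$$\mathbb E\big[1_{m\sim\mathbf x}\,e^{Y_m(\mathbf x)}\big]=\sum_{\mathbf x\in\Omega,\ m\sim\mathbf x}\ \prod_{i\notin I(m)}Q(x_i\mid x_1,\ldots,x_{i-1})\le1.$$

The inequality is trivial if no $\mathbf x$ is consistent with $m$. Otherwise, $m$ prescribes one value for each $X_i$ with $i\in I(m)$. Generate $x_1,\ldots,x_n$ in order, using the prescribed value when $i\in I(m)$ and sampling from $Q(\cdot\mid x_1,\ldots,x_{i-1})$ when $i\notin I(m)$. Stop if a prefix has probability zero under $Q$. Each product in the sum is the probability that this process generates the corresponding $\mathbf x$, so the sum is at most 1.

Taking expectations in (4) and using Lemma 2, we get

$$\ln N\le\rho\sum_a\big(\ln\tau_a-1+s_a/\tau_a\big)\qquad\text{for all }\tau_a\ge e.$$

The choice $\tau_a=\max(s_a,3)$ gives (2). If $\rho k\le\ln N$, we may instead set every $\tau_a$ to $\tau=N^{1/(\rho k)}$. The inequality then reads $\ln N\le\ln N-\rho k+\rho s/\tau$, which is (3). $\square$

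### Proof of Theorem 3

Write $\gamma=\gamma_q$.

**Part 1**

We construct a random substitution that turns $f$ into $P_{D,n}$. All indicators and all parameters of roots are set to 1. Each remaining parameter is either kept as a variable or set to zero, in such a way that any $t$ distinct parameters are all kept with probability at most $\gamma^{-t}$.

For a connected network, choose independently for each variable $X$ a uniformly random bijection $\pi_X$ from $\{1,\ldots,q\}$ to its values. Call $j$ the *label* of the value $\pi_X(j)$. Keep $\theta_{x|\mathbf u}$ exactly when $x$ and all values in $\mathbf u$ have the same label. By connectivity, a term of $f$ remains exactly when all of its values have the same label. The $q$ remaining terms share no variables, so their sum is $P_{q,n}$.

To check the probability, reveal the bijections with parents before children. Given the bijections of the parents of $X$, keeping a parameter of $X$ is either impossible or amounts to one requirement $\pi_X(j)=x$. Distinct parameters give distinct requirements, since $j$ determines $\mathbf u$. Applying (P) to each variable gives the bound $\gamma^{-t}$.

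For the chain of order $r$, choose an independent uniformly random permutation $\pi_{i,\mathbf y}$ for each $i\ge1$ and each instantiation $\mathbf y$ of $X_{i-r+1},\ldots,X_{i-1}$. Keep the parameter $\theta_{x|x'\mathbf y}$ of $X_i$ exactly when $x=\pi_{i,\mathbf y}(x')$. Each of the $D$ instantiations of the roots extends to exactly one remaining term. The map $(x',\mathbf y)\mapsto(\mathbf y,\pi_{i,\mathbf y}(x'))$ is a bijection, so these terms have different parent instantiations at every $X_i$. They therefore share no variables, and their sum is $P_{D,n}$. The probability bound again follows from (P).

**Part 2**

Fix the substitution, and apply Theorem 1 to the resulting circuit with $p=(1,\ldots,1)$. Let $U\subseteq\mathbb C^{nD}$ be the set of directions $u$ such that all $G_a$ and $H_a$ vanish on the entire line $p+tu$. The set $U$ contains zero. It is defined by the coefficients of the positive powers of $t$, so (D1) gives

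$$\dim U\ge nD-\sum_a\deg G_a-\sum_a\deg H_a.$$

For $u\in U$, Theorem 1(2) gives the following identity in $t$, for all $j$ and $i$:

$$\prod_{l\ne i}(1+tu_{jl})=\frac{\partial F}{\partial z_{ji}}(p+tu).$$

The left side is nonzero, and its degree is the number of nonzero $u_{jl}$ with $l\neq i$. That number is therefore at most $\deg F-1$. Hence, for each $j$, at most $\deg F$ of the numbers $u_{j1},\ldots,u_{jn}$ are nonzero. So $U$ lies in a finite union of coordinate subspaces of dimension at most $D\deg F$, and

$$nD\le\sum_a\deg G_a+\sum_a\deg H_a+D\deg F.\tag{5}$$

**Part 3**

Consider a summand with $t$ parameters of non-root variables. These parameters are distinct because the circuit is alternating. The summand survives with probability at most $\gamma^{-t}$, and it then has degree $t$ in the remaining inputs. Lemma 2 therefore applies with $Y_m=t\ln\gamma$ and with survival as the event.

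Let $t_a$ be the number of parents of $v_a$. For every $\tau\ge e$,

$$\mathbb E[\deg G_a]\ln\gamma\le\ln\tau-1+s_a/\tau,\qquad \mathbb E[\deg H_a]\ln\gamma\le\ln\tau-1+t_a/\tau.$$

Since $T\ge\max(s,3)$, Lemma 2 with $T$ in place of $\tau$ also gives $\mathbb E[\deg F]\ln\gamma\le\ln T$. The numbers $s_a$ and $t_a$ count disjoint sets of edges, so $\sum_a(s_a+t_a)\le T$. Taking expectations in (5) and using $k\le nD/b$, we get

$$nD\ln\gamma\le\frac{2nD}{b}(\ln\tau-1)+\frac T\tau+D\ln T.$$

Choose $\tau=\gamma^{b/4}$, which is at least $2^{3/2}>e$. Then $(2nD/b)\ln\tau=\frac12nD\ln\gamma$. If $T<\gamma^{n/2}$, we also have $D\ln T<\frac12nD\ln\gamma$. It follows in that case that $T/\tau\ge2nD/b$. $\square$

### Proof of Theorem 4

For the chain, split $X_1,\ldots,X_n$ into $\lceil n/b\rceil$ consecutive groups of at most $b$ variables. Form a cluster from each group together with the $r$ preceding variables, and connect consecutive clusters. Each separator has $D$ instantiations, and each cluster has at most $Dq^b$. This gives the stated values of $k$ and $s$.

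For a tree, repeat the following step while some variable has at least $b$ proper descendants. Choose a deepest such variable $X$. The subtree of each child of $X$ has at most $b$ variables, so some collection of these subtrees has between $b$ and $2b-1$ variables in total. Form a cluster from $X$ and these subtrees, and delete the subtrees.

The at most $b$ variables left at the end form the root cluster. Attach each cluster formed at $X$ to the cluster with which $X$ was deleted, or to the root cluster if $X$ was never deleted. The result is a jointree with at most $n/b$ separators of one variable each, and with at most $2b$ variables per cluster.

To bound the sizes, note that a multiplication node has one edge to its parent, one for each child separator, and one for each table assigned to its cluster. Both jointrees have at most $V$ clusters and exactly $2V$ tables, where $V$ is the number of variables. Hence $T$ is at most $4V$ times the largest number of instantiations of a cluster. $\square$

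### Proof of Theorem 5

**Part 1**

We construct a random substitution that turns $f$ into $P_{m,b-2}$, where $m=(q-2)\lfloor n/b\rfloor$. Name two of the values $\bot$ and $\top$, and call the other $q-2$ values *ordinary*. Choose $\lfloor n/b\rfloor$ disjoint blocks of $b$ consecutive variables among $X_1,\ldots,X_n$.

Set all indicators to 1, except that the indicators of $X_n$ for values other than $\top$ are set to zero. Treat the parameters as follows.

- For $X_0$, set $\theta_\bot=1$.
- For every $X_i$ with $i\ge1$, set $\theta_{\bot|\bot}=\theta_{\top|\top}=1$.
- For the first variable of each block, set $\theta_{x|\bot}=1$ for all ordinary $x$.
- For the last variable of each block, set $\theta_{\top|x}=1$ for all ordinary $x$.
- For each other variable of a block, choose an independent uniformly random permutation $\pi$ of the ordinary values, and keep the parameters $\theta_{\pi(x)|x}$ as variables.
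- Set all other parameters to zero.

An instantiation has a nonzero term exactly when it stays at $\bot$ until some block, moves to an ordinary value, follows the permutations of that block, and then moves to $\top$ and stays there. There are $m$ such instantiations, and their terms share no variables. So $f$ becomes $P_{m,b-2}$.

Call a parameter *eligible* if it is kept as a variable for some choice of the permutations. By (P), a summand containing $t$ distinct eligible parameters survives with probability at most $\gamma_{q-2}^{-t}$. A union bound now gives the following statement, for circuits of any repetition.

$(\ast)$ *If $s<\gamma_{q-2}^{\,t}$, then the substitution can be chosen so that each surviving summand contains fewer than $t$ distinct input variables.*

**Part 2**

Let $h=b-2\ge2$, and suppose that $s<\gamma_{q-2}^{\,h}$. Choose the substitution by $(\ast)$ with $t=h$, and apply Theorem 1(3) at $p=0$. Since the repetition is 1, we have $\deg F<h$.

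By (D1), the common zero set of all $A_a$ and $B_a$ has dimension at least $mh-2(k-1)$. By the product rule, $\nabla P_{m,h}-\nabla F=0$ on this set. The highest-degree parts of these equations are $\nabla P_{m,h}=0$. They hold exactly when each of the $m$ products contains at least two zero variables, and so they define a set of dimension $mh-2m$.

Fact (D2) now gives $k-1\ge m$. This contradicts the assumption $k\le m$. $\square$

### Proof of Theorem 6

We use the following result of Naslund [14, Lemma 11], stated here for multi-linear forms. Let $h\ge2$, and call $\{z_{1i},\ldots,z_{mi}\}$ the $i$th *class* of variables. Suppose that $P_{m,h}$ is a sum of $R$ products $AB$. Suppose also that in each product, $A$ has degree one in each class of some nonempty proper subset of the classes, $B$ has degree one in each remaining class, and both are homogeneous in each of their classes and involve no others. Then $R\ge m$.

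Since $f$ is not a monomial, $\sigma=\log_2s$ is at least 1. Set

$$w=\lfloor2\sigma\rfloor,\qquad h=\lceil\sqrt\sigma\,\rceil+1,\qquad \ell=\lfloor ws^{1/h}\rfloor+1,\qquad b=h\ell+2,$$

and let $m=(q-2)\lfloor n/b\rfloor$. We will show that $m\le2^hk$. This is trivial when $m=0$, so assume $m\ge1$.

**Part 1**

We have $\gamma_{q-2}\ge\sqrt2$, and therefore $s<\gamma_{q-2}^{\,w+1}$. By $(\ast)$, some substitution turns $f$ into $P_{m,h\ell}$ and leaves at most $w$ distinct input variables in each surviving summand.

Split the positions $1,\ldots,h\ell$ into $h$ intervals of length $\ell$. Choose one position from each interval, uniformly and independently. Keep $z_{ji}$ if $i$ is a chosen position, and set it to 1 otherwise. The circuit now computes $P_{m,h}$, with one class for each interval.

A surviving summand contains a variable of any given class with probability at most $w/\ell$, independently across the classes. It therefore meets all classes with probability at most $(w/\ell)^h<1/s$. Fix a choice for which no surviving summand meets all classes.

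**Part 2**

Theorem 1(3) at $p=0$ gives

$$P_{m,h}=F+\text{constant}+\sum_{a<k}A_aB_a,$$

where $A_a$ and $B_a$ have no constant terms. On both sides, retain only the monomials that have degree exactly one in every class.

The left side is unchanged. The constant disappears, and so does $F$, by Part 1. What remains of $A_aB_a$ is

$$\sum_S A_{a,S}\,B_{a,\bar S},$$

where $S$ ranges over the nonempty proper subsets of the classes. Here $A_{a,S}$ is the part of $A_a$ with degree one in each class of $S$ and degree zero in the others, and $B_{a,\bar S}$ is defined in the same way for the complement of $S$. Naslund's result gives $m\le2^hk$.

Finally, $q\ge4$ implies $m\ge\frac q2\left(\frac nb-1\right)$. Hence

$$nq\le b\,(2^{h+1}k+q)\le b\,2^{h+1}(k+q).$$

Since $s^{1/h}\le2^{\sqrt\sigma}$ and $\sigma\ge1$, we have $b\,2^{h+1}\le2^{C\sqrt\sigma}$ for an absolute constant $C$. $\square$
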